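# The Gap Between Deterministic and Probabilistic Model Cost for Arbitrary Machines

Claude

*Autonomous unpublished manuscript*

***Abstract*—The cost of not knowing the parameters of a machine can be measured by the minimax redundancy $C_n$ on random data, or by the minimax regret $R_n$ on individual sequences. For a fixed, strongly connected finite machine, the two agree asymptotically. We determine their relation for all machines, finite or infinite. A single mixture has regret at most $(1+\varepsilon)C_N$ on every $n$-sequence once $N\ge KnC_{Kn}$, where $K$ does not depend on the machine. This cannot be improved: up to logarithmic factors, regular growth rates $\varphi$ and $\psi$ occur as the redundancy and regret of a machine if and only if $\varphi(n)\le\psi(n)\le\varphi(n\varphi(n))$. Thus, redundancy $n^\gamma$ limits the regret exponent to $\gamma+\gamma^2$, and it guarantees universality for individual sequences precisely when $\gamma<(\sqrt5-1)/2$. At equal lengths, and for the worst initial state, the regret is at most quadratic in the redundancy. Finite machines nearly attain this gap.**

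***Index Terms*—Universal coding, individual sequences, minimum description length, finite-state machines, minimax redundancy, mixtures.**

## I. Introduction

Sequential coding and gambling both call for a rule that reads $x_1^i=x_1\cdots x_i$ and announces a distribution $Q(\cdot|x_1^i)$ for the next symbol. The rule is judged by the logarithm of

$$Q(x_1^n)=\prod_{i=0}^{n-1}Q(x_{i+1}|x_1^i),\tag{1}$$

which is compared with the log-likelihoods in a family of models. There are two traditions for making this comparison. In the probabilistic one, an unknown member of the family generates the data, and the smallest expected loss that can be guaranteed is the minimax redundancy $C_n$ [7]. In the deterministic one, the data are arbitrary, the competing model is chosen in hindsight, and the smallest guaranteed loss is the minimax regret $R_n$ [14].

The basic families are those defined by a machine, which updates a state with each symbol and keeps one distribution per state. For a fixed, strongly connected machine with $k$ states and $\alpha$ symbols,

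$$C_n\sim R_n\sim\frac{k(\alpha-1)}{2}\log n.\tag{2}$$

Rissanen [13] showed that most sources incur this cost. Weinberger, Merhav, and Feder [18] showed that most sequences of most types incur it as well, and that a sequential mixture attains it on every sequence. The minimum description length (MDL) principle thereby acquired a justification that does not require a source.

The agreement in (2), however, is obtained by evaluating both sides with the machine held fixed. It gives no information when the number of states is comparable to the length of the data, or is infinite. This leaves the underlying question open: how much harder than the sources of a machine can its individual sequences be?

Our first result is that, for every machine and every $n$,

$$C_n\le R_n\le(1+\varepsilon)C_N\qquad\text{whenever }N\ge KnC_{Kn},\tag{3}$$

where $K$ depends only on $\alpha$ and $\varepsilon$. No connectivity, mixing, or dimension assumption is made. An individual sequence is therefore essentially no harder than a longer random one, and the redundancy itself says how much longer.

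Our second result is that the extra length is needed. A sequence can tour a graph in an orderly way. A source must use the same distribution at each return to a state, so it needs about $d^2$ moves to travel both ways along a path of $d$ links. Machines that exploit this at every scale show that (3) describes all possible pairs of regular growth rates, up to logarithmic factors. One of them has redundancy $n^{0.618\ldots+o(1)}$, although every scheme has linear regret against it. The probabilistic model cost can thus be far below the deterministic one.

Section II states the results and relates them to earlier work. Section III constructs a source that imitates a given sequence, and Section IV uses it to prove (3). Section V presents the extremal machines. Three technical proofs are deferred to the appendices.

## II. Statement of the Problem and Main Results

Let $A=\{0,\dots,\alpha-1\}$, $\alpha\ge2$. A *machine* consists of a finite or countable state set $S$, a next-state function $f:S\times A\to S$, and an initial state $z_0$. The pair $za$ is an edge from $z$ to $f(z,a)$, so a finite sequence $x$, of length $|x|$, traces a walk from $z_0$. Let $\mu(za)$ count its uses of $za$, and let $\mu(z)=\sum_a\mu(za)$.

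A *source* $\theta$ specifies a distribution $\theta(\cdot|z)$ at every state. The likelihood and its maximum are

$$P_\theta(x)=\prod_{z,a}\theta(a|z)^{\mu(za)},\qquad \hat P(x)=\prod_{z,a}\left(\frac{\mu(za)}{\mu(z)}\right)^{\mu(za)},\tag{4}$$

where unused edges are omitted. With natural logarithms, and $Q$ ranging over distributions on $A^n$, define

$$C_n\triangleq\min_Q\max_\theta E_\theta\log\frac{P_\theta(Y_1^n)}{Q(Y_1^n)},\qquad R_n\triangleq\min_Q\max_{x\in A^n}\log\frac{\hat P(x)}{Q(x)}=\log\sum_{x\in A^n}\hat P(x).\tag{5}$$

The last equality is Shtar'kov's [14]. Throughout, $K$ denotes a positive integer that may change between occurrences. It depends only on $\alpha$ and on any accuracy parameters $\varepsilon,\delta,\kappa$ in use, and never on the machine or on $n$.

We recall some standard facts. Both costs are nondecreasing, and $\log\alpha\le C_n\le R_n\le n\log\alpha$. Every prior satisfies $I(\theta;Y_1^n)\le C_n$ [7]. The sources of any machine include the memoryless ones, so by [11],

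$$C_n\ge K^{-1}\log(n+1).\tag{6}$$

Finally, if $\mathcal X$ is a prefix-free set of sequences of length at most $n$, then extending each member under its own maximum likelihood source gives

$$\log\sum_{y\in\mathcal X}\hat P(y)\le R_n.\tag{7}$$

*Theorem 1:* Every machine has a countable mixture $Q^*$ of its sources with the following property. For every $\varepsilon>0$ there is $K=K(\alpha,\varepsilon)$ such that, for all $n\ge1$ and all $N\ge KnC_{Kn}$,

$$R_n\le\max_{x\in A^n}\log\frac{\hat P(x)}{Q^*(x)}\le(1+\varepsilon)C_N.\tag{8}$$

The mixture does not depend on $n$, so it is strongly sequential in the sense of [18].

To compare the two costs at equal lengths, let $\bar C_n$ and $\bar R_n$ denote their suprema over the initial state, which remains known to the scheme.

*Corollary 1:* For every machine and every $n$, $\bar R_n\le K\bar C_n^{\,2}$.

Call $\varphi:[1,\infty)\to[1,\infty)$ a *growth function* if $\varphi(1)=1$, $\varphi(t)$ is nondecreasing, and $\varphi(t)/t$ is nonincreasing. Write $a_n\lesssim b_n$ if $a_n\le b_n(\log n)^{O(1)}$ for large $n$, and write $a_n\approx b_n$ if this holds in both directions. The next theorem shows that Theorem 1 and Corollary 1 are sharp.

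*Theorem 2:* Fix any $\alpha\ge2$.

a) Let $\varphi$ and $\psi$ be growth functions. A machine with $C_n\approx\varphi(n)$ and $R_n\approx\psi(n)$ exists if and only if

$$\varphi(n)\lesssim\psi(n)\lesssim\varphi\bigl(n\varphi(n)\bigr).\tag{9}$$

When (9) holds, the machine can be chosen so that $C_n\ge\varphi(n)/K$ and $R_n\ge\psi(n)/K$.

b) For arbitrarily large $n$, there is a finite machine with $\bar C_n\le K\sqrt n\,\log^3n$ and $R_n\ge n/(K\log n)$.

*Corollary 2:* Let $\gamma=\limsup(\log C_n)/\log n$ and $\rho=\limsup(\log R_n)/\log n$. The pairs realized by machines are exactly those with

$$0\le\gamma\le\rho\le\min\{1,\gamma+\gamma^2\}.$$

Moreover, let $\gamma^*=(\sqrt5-1)/2$. If $C_n=o(n^{\gamma^*})$, then $R_n=o(n)$, whereas some machine has $C_n\approx n^{\gamma^*}$ and $R_n\ge n/K$.

*Proof:* The upper bounds follow from (8) with $N=\lceil KnC_{Kn}\rceil$, together with $\gamma^*(1+\gamma^*)=1$. For existence, take $\varphi(t)=t^\gamma$ and $\psi(t)=t^\rho$ in Theorem 2. Q.E.D.

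These bounds depend on the fact that the state selecting the distribution also determines the transitions. To see this, let $\alpha=2$, and let the first $L$ symbols share one context, where $L$ is the least even integer with $2^L\ge n$. If they spell $0101\cdots01$, give every later prefix its own context. Otherwise, use one context thereafter. Every source produces this word with probability at most $1/n$, so the redundancy is $O(\log n)$. The regret is at least $(n-2L)\log2$.

*Relation to earlier results:* Drmota and Szpankowski [8] studied when average and worst-case redundancy agree. They proved asymptotic equivalence for memoryless and Markov sources, and gave evidence that the leading constants differ for renewal processes. Csiszár and Shields [6] had shown that both renewal costs have order $\sqrt n$. Large memoryless and Markov families are treated in [16], [17]. Outside the class of machines, the two costs have been compared, and can differ greatly, for infinite alphabets [3] and Gaussian models [12]. To our knowledge, neither a comparison such as (8), uniform over all machines, nor a polynomial separation for a machine has been reported.

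We use several familiar ideas. Distinguishable sources give lower bounds on redundancy as in [9], and parameters are quantized on a square-root scale as in two-part coding [2]. The proof of Lemma 4 resembles that of Shearer's inequality [5]. Lemma 5 is a uniform version of the type counting in [18, Lemmas 2 and 3], and likewise starts from Whittle's formula [19]. The link between the two settings is Lemma 2.

We do not determine the logarithmic factors in Theorem 2, or whether Corollary 1 holds for each initial state separately.

## III. The "Imitation" Approach

We shall associate with each sequence a source whose output reveals most of its statistics. The difficulty is that the source may rarely reach parts of the graph that the sequence visited. It turns out that this can happen only if the graph contains many cycles in series, and such cycles are themselves a cause of redundancy.

The *support* of $x$ is the graph of the states and edges that it uses. A state *branches* if at least two of its outgoing edges are in the support. Let $b(x)$ be the number of branching states.

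The walk passes through the strongly connected components of its support in succession, leaving each but the last by an *exit edge* that is used once. A component is *cyclic* if it contains an edge. Any other component is a single state visited once, so all branching states lie in cyclic components. Let $s(x)$ count the cyclic components, and put

$$D_n\triangleq\max_{|x|\le n}s(x).$$

*Lemma 1:* For every $\kappa>0$ there is $K$ such that $\kappa(D_n+1)\le C_{Kn}$.

*Proof:* If $D_n\le1$, use (6). Otherwise, take $x$ with $|x|\le n$ and $s(x)=s=D_n$. For $i<s$, let $c_i$ be the state at which $x$ exits its $i$th cyclic component.

Fix an integer $r\ge64$, and draw $g_1,\dots,g_{s-1}$ independently and uniformly from $\{r,r^2,\dots,r^r\}$. Define a source that follows $x$ between cyclic components, and follows shortest paths to $c_i$ within the $i$th one. At $c_i$, it exits with probability $1/g_i$, and otherwise takes a fixed edge of the component.

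The number of visits to $c_i$ up to the exit is geometric with mean $g_i$. It lies strictly between $g_i/\sqrt r$ and $g_i\sqrt r$, except with probability at most $2/\sqrt r\le1/4$. The mean time to complete all the exits is at most $(r^r+2)n$. Hence a sample of length $4(r^r+2)n$ determines each $g_i$ with error probability at most $1/2$.

By independence and Fano's inequality, the mutual information is at least $(s-1)(\frac12\log r-\log2)$. Since $s-1\ge(s+1)/3$, it suffices to take $r$ large. Q.E.D.

Now let $H$ be a cyclic component of $x$. Close the part of the walk inside $H$ by a simple path in $H$ from its last state to its first. Let $\nu(e)$ be the edge counts of this closed walk, let $\nu(z)=\sum_a\nu(za)$, and let $|\nu|$ be its length. Every edge of $H$ has $1\le\mu(e)\le\nu(e)\le\mu(e)+1$, and every state of $H$ has $|\nu(z)-\mu(z)|\le1$. The closed walks of all the components have total length at most $2|x|$.

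The *$\nu$-chain* on $H$ takes the edge $za$ with probability $\nu(za)/\nu(z)$. It is irreducible, with stationary law $\nu(z)/|\nu|$. For distinct $c,z\in H$, define

$$q(c,z)\triangleq\nu(c)\Pr\nolimits_c\{\text{the chain reaches }z\text{ before returning to }c\}.$$

We use two standard identities for finite irreducible chains [1, Sec. 2.2]. First, up to an integrable stopping time at which the chain is back at its starting state, expected occupation times are proportional to the stationary law. In particular, an excursion from $c$ uses $e$ on average $\nu(e)/\nu(c)$ times. Second, the hitting times satisfy

$$E_cT_z+E_zT_c=|\nu|/q(c,z),\tag{10}$$

so $q$ is symmetric.

*Lemma 2:* If $|x|\le n$, then $1/q(c,z)\le48D_{2n}$ for any two distinct states $c,z$ of a cyclic component of $x$.

*Proof:* Write $q=q(c,z)$. Let $h(u)$ be the probability of reaching $z$ before $c$ from $u$, with $h(c)=0$ and $h(z)=1$. Follow $h$ along one excursion from $c$, and let $E'$ denote expectation multiplied by $\nu(c)$.

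The drift of $h$ is zero except at $c$ and $z$, and it is nonpositive at $z$. Under $E'$, the first step contributes drift $q$. The excursion ends where it began, so the steps from $z$ contribute $-q$ in total.

Fix $0\le\beta'<\beta$. Let $U$ count the downcrossings, each of which starts when $h\ge\beta$ and lasts until $h\le\beta'$. Since $h$ begins and ends at zero, $U$ also counts the upcrossings. Whether a step belongs to a downcrossing is determined before the step is taken. The increments of those steps therefore have total $E'$-expectation at least $-q$. Their sum is at most $-(\beta-\beta')U$, whence

$$E'U\le q/(\beta-\beta').\tag{11}$$

Every edge and every state of $H$ has expected count at least one under $E'$. This has two consequences.

i) *No edge changes $h$ by more than $q$.* Indeed, each use of an edge crosses the interval between its two values of $h$.

ii) *Every state $u$ with $h(u)\ge3q$ lies on a cycle along which $|h-h(u)|<3q$.* Otherwise, after each visit to $u$, the excursion leaves this band before returning to $u$ or ending. In doing so, it crosses $[h(u),h(u)+3q]$ upward or $[h(u)-3q,h(u)]$ downward. These crossings are disjoint in time, so (11) gives $\nu(u)\le2/3$, a contradiction.

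Partition $H$ into the slabs $\{8qi\le h<8q(i+1)\}$, and partition each slab into the strongly connected components of its induced subgraph, called *cells*. Let $u_0$ be the state where $x$ enters $H$. One of $c,z$ has an $h$-value at distance at least $1/2$ from $h(u_0)$. Join $u_0$ to that state by a simple path in $H$ that never reenters a cell. Such a path is obtained by contracting the cells, choosing a simple path, and expanding it within each cell.

The $h$-values of this path span at least $1/(16q)-2$ complete slabs. By i), in each of these slabs the path meets a state with $8qi+3q\le h<8qi+5q$. By ii), the cell of that state contains a cycle through it.

Insert one simple cycle in each of these cells, and precede the result by a simple path from $z_0$ to $u_0$ through the earlier components. The path and the cycles each use at most $n$ edges in total. Because no cell is reentered, the cycles lie in different components of the new walk. Thus $D_{2n}\ge1/(16q)-2$, and the lemma follows from $D_{2n}\ge1$. Q.E.D.

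Next we specify the statistics to be revealed. Give each branching state the label $W_z=(j,(w_a)_{a\in A})$, where

$$j=\lceil\log_2\mu(z)\rceil,\qquad u_a=\sqrt{2^j\mu(za)/\mu(z)},\qquad w_a=\lceil u_a\rceil.\tag{12}$$

Label every other state by the symbol that $x$ uses there, or by $0$ if $\mu(z)=0$. The collection $W=W(x)$ of labels is the *coarse type* of $x$. It defines a source $\theta_W$, whose probabilities are proportional to $w_a^2$ at branching states, and which emits the label elsewhere.

This source is nearly as good as maximum likelihood. Put $\xi_a=w_a-u_a\in[0,1)$. Since $t-t^2/2\le\log(1+t)\le t$ for $t\ge0$, and $\mu(z)\le2^j$, the loss at a branching state is at most

$$-2\sum_{a:u_a>0}u_a^2\log\Bigl(1+\frac{\xi_a}{u_a}\Bigr)+2^j\log\frac{\sum_aw_a^2}{2^j}\le2\sum_a\xi_a^2\le2\alpha.$$

There is no loss elsewhere, so

$$P_{\theta_{W(x)}}(x)\ge e^{-2\alpha b(x)}\hat P(x).\tag{13}$$

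Given $n\ge|x|$, call a state *active* if $\theta_W$ can reach it from $z_0$ in fewer than $n$ steps. All states with $\mu(z)>0$ are active, so the active labels determine $W$. The following consequence of Lemma 2 is proved in Appendix A.

*Lemma 3:* Let $0<\delta<1/2$. There are a length $N_0\le Kn(D_{6n}+1)$, a set of at most $(N_0/n)\log_2(12n)$ messages, and a rule that maps any sequence in $A^{N_0}$ and any message to lists $\mathcal L_z$ of at most $K$ labels each, with the following property.

For every $x$ with $|x|\le n$, there are a source $\theta^x$ and a random message $\Xi$, jointly distributed with its output $Y_1^{N_0}$, such that the lists computed from $(Y_1^{N_0},\Xi)$ satisfy, at every active state $z$:

a) $\Pr\{W_z(x)\in\mathcal L_z\}\ge1-\delta$;

b) if $z$ does not branch in $x$, then $\mathcal L_z$ is either empty or equal to $\{W_z(x)\}$.

Some labels may be missed. The next lemma shows that they carry only a small fraction of the information.

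*Lemma 4:* Consider a set of sequences of length at most $n$, each with at most $b$ branching states, and let $M$ be the number of their coarse types. For every $\varepsilon>0$ there is $K$ such that

$$\log M\le(1+\varepsilon)C_N+K(b+1)\qquad\text{for }N\ge Kn(D_{6n}+1).\tag{14}$$

*Proof:* Choose a representative of each coarse type. Draw $W$ uniformly, and apply Lemma 3 to its representative to obtain $Z=(Y_1^{N_0},\Xi)$. Then

$$I(W;Z)\le C_{N_0}+\log(N_0/n)+\log\log_2(12n).$$

Reveal the active labels in breadth-first order from $z_0$. The labels already revealed determine the next state, or show that none remains. Let $p_z$ be the conditional probability of the actual label at $z$, given the earlier labels. For each $W$, we have $\sum_z-\log p_z=\log M$.

Given $Z$, modify these conditional laws as follows. If $\mathcal L_z$ is empty, keep the law. Otherwise, give it weight $\delta$, and give weight $1-\delta$ to the uniform law on $\mathcal L_z$. The product of the modified laws has total mass at most one on the coarse types. Its expected code length therefore bounds the conditional entropy of $W$ given $Z$.

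Fix $W$. At a nonbranching state, the list is empty with probability at most $\delta$, and then the cost is $-\log p_z$. Otherwise, the cost is

$$-\log(1-\delta+\delta p_z)\le-\delta\log p_z.$$

At a branching state, the cost is at most $\log(2K)$ if the label is listed. In the remaining case, which has probability at most $\delta$, it is at most $-\log p_z+\log(1/\delta)$.

Summing, the conditional entropy is at most $2\delta\log M+Kb$. Hence

$$(1-2\delta)\log M\le C_{N_0}+\log(D_{6n}+1)+\log\log_2(12n)+K(b+1).$$

By Lemma 1 and (6), the two logarithmic terms on the right total at most $\delta C_N+K$ for $N$ as in (14). Take $\delta$ small enough. Q.E.D.

## IV. Removing the Branching Term

It remains to absorb the term $K(b+1)$ in (14). We do this by playing Lemma 4 against a deterministic MDL bound whose constant is uniform over machines.

At each branching state, choose one most frequently used edge, and call the other used edges *minor*. Define

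$$\Phi(x)\triangleq\tfrac12\sum_{e\ \mathrm{minor}}\log\mu(e).$$

*Lemma 5:* For every $x$, there is a prefix-free set $\mathcal X$ of sequences, each with the support of $x$ and length at most $3|x|/2$, such that

$$\log\sum_{y\in\mathcal X}\hat P(y)\ge\Phi(x)-K_1(b(x)+1),\tag{15}$$

where $K_1$ depends only on $\alpha$.

The proof is in Appendix B. To apply the lemma, let $|x|\le n$, and write $b=b(x)$ and $s=s(x)$. Insert $L\ge1$ copies of the closed walk of each cyclic component into $x$. The support is unchanged, and the length is at most $3Ln$. All but at most $s$ of the branching states now have a minor edge used at least $L$ times. Lemma 5 gives a prefix-free set, with lengths at most $5Ln$, for which

$$\log\sum_{y\in\mathcal X}\hat P(y)\ge\frac{b-s}{2}\log L-K_1(b+1).\tag{16}$$

For later use, (7) and (16), with $L$ a large constant, imply

$$R_{K|x|}\ge b(x)-K\qquad\text{for every nonempty closed walk }x.\tag{17}$$

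*Proof of Theorem 1:* We first show that for every $\kappa>0$ there is $K$ such that

$$\kappa(b(x)+1)\le C_N\qquad\text{if }|x|\le n\text{ and }N\ge Kn(D_{Kn}+1).\tag{18}$$

If $b\le2s+1$, this follows from Lemma 1. Otherwise, $b-s\ge(b+1)/2$. Let $M$ be the number of coarse types in the set $\mathcal X$ of (16). Every source gives this prefix-free set mass at most one, so (13) yields $\sum_{y\in\mathcal X}\hat P(y)\le e^{2\alpha b}M$. Lemma 4, with $\varepsilon=1$ and length $5Ln$, now gives

$$\frac{b+1}{4}\log L\le2C_N+K_2(b+1)\qquad\text{for }N\ge K_2Ln(D_{30Ln}+1).$$

Here $K_2$ depends only on $\alpha$, and not on $L$. Choosing $\log L\ge4(K_2+2\kappa)$ proves (18).

Let $Q_i$ be the uniform mixture of the sources $\theta_W$ over the $M_i$ coarse types of sequences of length at most $2^i$. Define

$$Q^*\triangleq\sum_{i\ge1}\frac{Q_i}{i(i+1)}.$$

Given $n$, let $i$ be the least positive integer with $2^i\ge n$, and let $b^*=\max_{|y|\le2n}b(y)$. By (13), (6), and Lemma 4, every $x\in A^n$ satisfies

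$$\log\frac{\hat P(x)}{Q^*(x)}\le\log\bigl(i(i+1)\bigr)+\log M_i+2\alpha b^*\le\Bigl(1+\frac\varepsilon2\Bigr)C_N+K_3(b^*+1),$$

where $N\ge Kn(D_{Kn}+1)$ and $K_3=K_3(\alpha,\varepsilon)$. Apply (18) at length $2n$, with $\kappa=2K_3/\varepsilon$. After enlarging $K$, this proves (8) for all

$$N\ge Kn(D_{Kn}+1).\tag{19}$$

By Lemma 1, the hypothesis of the theorem, with a larger constant, implies (19). Q.E.D.

Condition (19) identifies the cause of a large gap. If all cycles pass through one state, as in the machine for renewal processes, then $D_n\le1$, and a constant-factor increase in length suffices.

*Proof of Corollary 1:* Fitting two blocks separately can only increase the maximum likelihood. By (5), $\bar R_n$ is therefore subadditive.

Let $K_4$ be the constant of Theorem 1 for $\varepsilon=1$, and put $m=\lfloor n/(2K_4\bar C_n)\rfloor$. Note that $\bar C_n>1/2$. If $m=0$, then $\bar R_n\le n\log\alpha\le K\bar C_n^{\,2}$. Otherwise, $K_4m\le n$ and $K_4m\bar C_{K_4m}\le n$, so Theorem 1 gives $\bar R_m\le2\bar C_n$. Consequently,

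$$\bar R_n\le\lceil n/m\rceil\bar R_m\le K\bar C_n^{\,2}.$$

Q.E.D.

## V. Machines That Attain the Bound

Consider a tree whose leaves have height zero, and in which every vertex of height $j$ has $m_j$ leaves below it. We require $m_0=1$ and $m_{j+1}/m_j\in\{1,2\}$. The tree may have a root, or it may continue upward forever.

Replace each edge between heights $j$ and $j+1$ by a path of $d_j$ *links*, called an *arm of level $j$*. The vertices of the resulting tree are *junctions*. Replace each direction of each link of level $j$ by a corridor of $\ell_j$ states, along which the symbol $0$ advances.

Each junction has two states, and corridors enter it at the first. At the first state, $0$ enters the upward corridor and $1$ leads to the second state. At the second state, $0$ and $1$ enter the downward corridors, where these exist. All remaining transitions lead to one absorbing state. The initial state is the first state of a leaf. A move across a link of level $j$ takes between $\ell_j$ and $3\ell_j$ steps.

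Let $G_J$ be the number of junctions in a subtree of height $J$.

*Lemma 6:* Let $n\ge2$. Let $g$ be the number of levels with $d_j\ell_j\le n$, and let $\omega=\sup_j\min\{d_j,n/\ell_j\}$. If $d_j^2\ell_j\ge6n\log n$ at all levels $j\ge J$, then

$$\bar C_n\le K\bigl[G_J+(g+1)(\omega+2)\bigr]\log n.\tag{20}$$

If instead $d_j\ell_j>n$ at all levels $j\ge J$, the same expression bounds $\bar R_n$.

The proof is in Appendix C. The separation comes from the extra factor $d_j$ in the first condition.

*Proof of Theorem 2:* a) Growth functions satisfy $\varphi(ct)\le c\varphi(t)$ for $c\ge1$. Necessity therefore follows from $C_n\le R_n$ and Theorem 1.

For sufficiency, use the infinite tree with

$$t_j=\left\lceil\frac{2^j}{(j+1)^2}\right\rceil,\qquad d_j=\lceil\varphi(t_j)\rceil,\qquad\ell_j=\left\lceil\frac{t_j}{d_j}\right\rceil,\qquad m_j=2^{\lfloor\log_2\psi(2^j)\rfloor}.$$

Then $m_{j+1}/m_j\in\{1,2\}$, $t_j\le t_{j+1}\le2t_j$, and $t_j\le d_j\ell_j\le2t_j$.

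We begin with the upper bounds. In Lemma 6, $g=O(\log n)$. Also, $\omega\le2\varphi(n)$: if $t_j\le n$, then $d_j\le2\varphi(n)$, and otherwise $n/\ell_j\le2n\varphi(t_j)/t_j\le2\varphi(n)$. A subtree of height $J$ contains $m_J/m_j$ arms of level $j<J$. For $1\le J=O(\log n)$, the relation $\varphi\lesssim\psi$ and the inequality $2^J\le2J^2t_{J-1}$ give

$$G_J=1+\sum_{j<J}\frac{m_J}{m_j}d_j\lesssim m_J\lesssim\psi(t_{J-1}).\tag{21}$$

Taking the least $J$ with $t_J>n$ proves $R_n\lesssim\psi(n)$.

For $C_n$, take the least $J$ with $t_J\varphi(t_J)\ge6n\log n$, and put $t=t_{J-1}$. Lemma 6 applies because $d_j^2\ell_j\ge t_j\varphi(t_j)$. By (9) and (21),

$$G_J\lesssim\varphi\bigl(t\varphi(t)\bigr)\le\varphi(6n\log n)\lesssim\varphi(n).$$

Hence $C_n\lesssim\varphi(n)$.

For the lower bound on $R_n$, tour the subtree of height $J$ containing $z_0$, crossing every link once in each direction. This closed walk has length at most

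$$12\sum_{j<J}2^{J-j}t_j\le K2^J.$$

It has at least $m_J-1$ branching states, one for each vertex with two children. By (17), $R_{K2^J}\ge\psi(2^J)/2-K$. Monotonicity and $R_n\ge\log2$ give $R_n\ge\psi(n)/K$.

For the lower bound on $C_n$, climb from $z_0$ through the arm of level $j$. On every second link of that arm, go up, down, and up again. The walk has length at most $Kt_j$ and at least $d_j/2$ cyclic components. Lemma 1 gives $C_{Kt_j}\ge\varphi(t_j)$, and so $C_n\ge\varphi(n)/K$.

b) Take the binary tree of height $m$, with $d_j=2^m$ and $\ell_j=2^j$ for $0\le j<m$. Its tour has length at most $6m4^m$. The first state of every interior junction of an arm branches, so there are at least $2^m(2^m-1)$ branching states. By (17), for large $m$ and $n=Km4^m$, we have $R_n\ge4^m/2$.

In Lemma 6, we may take $2^J\le Km^2$. Then $G_J\le Km^22^m$, $g\le m$, and $\omega\le2^m$. Thus $\bar C_n\le Km^32^m$, which proves the claim. Q.E.D.

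## Appendix A
## Proof of Lemma 3

Put

$$\eta=\frac{\delta}{2\alpha+8},\qquad\Delta=48(D_{6n}+1),\qquad\Lambda=\frac{\Delta}{\eta^2},\qquad N_0=n\left\lceil\frac{21\Lambda}{\eta}\right\rceil.$$

*The source:* Append zeros to $x$ until the current state is one that has been left before, or until $2n$ zeros have been appended. Possibly none are needed. Call the result $x'$. It has length at most $3n$, and it has the same branching states as $x$, with the same counts there. It leaves every active state. Either its last component is cyclic, or it ends with $2n$ steps through new states.

We use the components and $\nu$-chains of $x'$. Their closed walks have total length at most $6n$, and Lemma 2 gives $1/q\le\Delta$.

If the last component $H$ is cyclic, let $\lambda=\lfloor\log_2(6n/|\nu|)\rfloor$ and $\Lambda_H=2^\lambda\Lambda$. Otherwise, let $\lambda=0$. For every other cyclic component, let $\Lambda_H=\Lambda$.

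The source $\theta^x$ follows $x'$ outside the cyclic components, and runs the $\nu$-chain inside each of them, with one change. At the state $c$ where $x'$ exits $H$, it takes the exit edge with probability $1/(1+\Lambda_H\nu(c))$, and otherwise makes a step of the $\nu$-chain. It is arbitrary at states that $x'$ never leaves.

*The message:* If the last component is cyclic, let $c$ be the final state of $x'$. At each visit to $c$, toss an auxiliary coin with success probability $1/(1+\Lambda_H\nu(c))$, and let $T$ be the time of the first success. The source itself continues unchanged. If the last component is not cyclic, let $T$ be the time when the source completes $n$ of the appended steps.

In each cyclic component, reaching $c$ takes at most $\Delta|\nu|$ steps on average, by (10). Before the exit or time $T$, the source then makes on average $\Lambda_H\nu(c)$ excursions from $c$, each of mean length $|\nu|/\nu(c)$. Therefore,

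$$ET\le6n(\Delta+\Lambda)+6n\Lambda+3n\le21\Lambda n,$$

and $\Pr\{T\ge N_0\}\le\eta$. Set $\Xi=(\lambda,t)$, where

$$t=\min\{N_0,\ n(\lfloor T/n\rfloor+1)\}.$$

The number of messages is as claimed. Up to time $t$, the source stays in the support of $x'$.

*The lists:* Let $V_z$ be the number of symbols emitted at $z$ in $Y_1^t$. If $V_z=0$, the list is empty. If these symbols are all equal, the list consists of that symbol. This already gives b).

Otherwise, let $n_a(j)$ count the occurrences of $a$ among the first $2^j$ of these symbols. List every $(j,(w_a))$ for which $2^j\le V_z$,

$$\frac{V_z}{2^j\Lambda}\ \text{ or }\ \frac{V_z}{2^{j+\lambda}\Lambda}\ \text{ lies in }\Bigl[\frac\eta4,\frac2\eta\Bigr],\qquad\text{and}\qquad\max_a\bigl|w_a-\sqrt{n_a(j)}\bigr|\le5+\eta^{-1/2}.\tag{A.1}$$

The rule does not depend on $x$, and each list has at most $K$ members.

*The number of visits:* An active state in a noncyclic component is left by time $T$, so it satisfies a). Now let $z$ belong to a cyclic component $H$. Let $V'$ count the departures from $z$ within the excursions described above. Then $EV'=\Lambda_H\nu(z)$.

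For $z\ne c$, compare the probability of stopping at $c$ with that of starting an excursion that reaches $z$. This gives

$$\Pr\{V'=0\}=\frac1{1+\Lambda_Hq(c,z)}\le\eta^2.$$

The bound $\eta^2$ also holds for $z=c$. Given $V'\ge1$, the Markov property makes $V'$ geometric, with mean at least $\Lambda_H\nu(z)$. Thus $\Pr\{V'<\eta\Lambda_H\nu(z)\}\le2\eta$. On the event $T<N_0$, we have $V_z\ge V'$.

We next bound the other contributions to $V_z$. By the symmetry of $q$, the mean number of visits to $z$ before reaching $c$ is at most $\Delta\nu(z)$. The exit contributes at most one visit. In the last component, there are at most $n$ further steps after $T$. They contribute at most $(n/|\nu|+\Delta)\nu(z)$ visits on average: start the chain at $z$, run it for $n$ steps and then until it is at $z$ again, and apply the occupation identity and (10).

Altogether, $EV_z\le5\Lambda_H\nu(z)$. Except with probability $8\eta$, we therefore have $T<N_0$ and

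$$\eta\Lambda_H\nu(z)\le V_z\le\Lambda_H\nu(z)/\eta.\tag{A.2}$$

This proves a) for nonbranching states.

*The frequencies:* Let $z$ branch, and let $j$ be as in (12). Since $\mu(z)\ge2$ and $|\nu(z)-\mu(z)|\le1$, we have $2^j/4\le\nu(z)\le2^{j+1}$. Hence (A.2) implies $2^j\le V_z$ and the first condition in (A.1).

Generate in advance an i.i.d. sequence with law $\theta^x(\cdot|z)$, to be read on successive visits to $z$. Each edge of $H$ leaving $z$ has probability at least $1/(2\nu(z))$. All these edges occur among the first $\lceil\eta\Lambda\nu(z)\rceil$ symbols, except with probability at most $\alpha e^{-\eta\Lambda/2}\le\alpha\eta$. An exit edge at $z$, if there is one, is used by time $T$. Outside the exceptional events, at least two different symbols are thus observed at $z$.

Finally, the construction gives $|\theta^x(a|z)-\mu(za)/\mu(z)|\le3/\nu(z)$. Computing $n_a(j)$ from the pregenerated sequence, we obtain $|En_a(j)-u_a^2|\le12$, and so $|w_a-\sqrt{En_a(j)}|\le5$. A binomial variable $B$ satisfies $E(\sqrt B-\sqrt{EB})^2\le1$. The second condition in (A.1) therefore fails with probability at most $\alpha\eta$.

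The total failure probability is at most $(8+2\alpha)\eta=\delta$. Q.E.D.

## Appendix B
## A Uniform Bound from Counting Types

*Proof of Lemma 5:* Let $v$ be the final state of $x$. Retain only $z_0$, $v$, and the branching states, and let $k\le b(x)+2$ be their number. Each used edge leaving a retained state begins a unique path in the support to the next retained state. Replace this path by one edge.

The resulting multigraph has at most $\alpha k$ edges. Its walks from $z_0$ to $v$ expand to distinct sequences, and the deleted states contribute factors of one to $\hat P$. The original edge counts are sums of the new ones. We may therefore work in this multigraph.

Let $\mathcal T$ consist of the integer vectors $\mu'$ that have the same outflow minus inflow as $\mu$ at every state, and satisfy

$$|\mu'(e)-\mu(e)|\le\mu(e)/2\quad\text{for all }e,\qquad\mu'(v)=\mu(v).$$

Let $\mathcal X$ consist of the walks from $z_0$ to $v$ with counts in $\mathcal T$. They have the required support and lengths. All of them end at $v$ and leave $v$ equally often, so none is a proper prefix of another.

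Let $\tau$ be the largest product of counts $\mu(e)$ over a spanning tree, with directions ignored.

*The number of types:* There are at least $\prod_e(\mu(e)/2)$ integer vectors $\xi$ with $0\le\xi(e)\le\lfloor\mu(e)/2\rfloor$. Their net outflows are integer points of the zonotope

$$\sum_e\bigl[0,\lfloor\mu(e)/2\rfloor\bigr]\chi_e,$$

where $\chi_e$ is the signed incidence vector of $e$. By Stanley's formula [15], specialized to graphs, this zonotope has

$$\sum_{\text{forests }\mathcal F}\ \prod_{e\in\mathcal F}\lfloor\mu(e)/2\rfloor\le2^{\alpha k}\tau$$

integer points. The inequality holds because every forest extends to a spanning tree and all counts are at least one.

The total of $\xi$ on edges leaving $v$ takes at most $\mu(v)+1$ values. Choose a largest class of vectors sharing this total and all net outflows. Subtracting one member of the class from each member, and adding $\mu$, produces distinct elements of $\mathcal T$. Thus

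$$|\mathcal T|\ge\frac{K^{-k}\prod_e\mu(e)}{\tau\,(\mu(v)+1)}.\tag{B.1}$$

*The mass of a type:* Let $\sigma(\mu')$ be the sum of $\prod_e\mu'(e)$ over spanning trees directed toward $v$. Whittle's formula [19], in its spanning-tree form, states that the number of walks with counts $\mu'$ is

$$\frac{\sigma(\mu')}{\prod_{z\ne v}\mu'(z)}\prod_z\frac{\mu'(z)!}{\prod_a\mu'(za)!}.\tag{B.2}$$

By the matrix-tree theorem, $\sigma(\mu)=\det\mathbf L$, where $\mathbf L$ is the outflow Laplacian with row and column $v$ deleted. Adding an edge of count one from $v$ to $z_0$ balances the flow and does not change $\mathbf L$. The symmetric part $\mathbf S=(\mathbf L+\mathbf L^{\mathsf T})/2$ is therefore the reduced Laplacian of the augmented undirected graph, with all weights halved. It is positive definite, and $\det\mathbf S\ge2^{-k}\tau$.

The Ostrowski–Taussky inequality [10] gives $\det\mathbf L\ge\det\mathbf S$. Indeed, $\mathbf S^{-1/2}\mathbf L\mathbf S^{-1/2}$ is the identity plus a real skew-symmetric matrix, so its determinant is at least one. Consequently, $\sigma(\mu')\ge4^{-k}\tau$ throughout $\mathcal T$.

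By Stirling's inequalities, the multinomial coefficient at $z$ in (B.2), multiplied by the factor of $\hat P$ at $z$, is at least $K^{-1}\prod\mu(e)^{-1/2}$. Here the product is over the minor edges of $x$ at $z$. The total $\hat P$-mass of each type in $\mathcal T$ is thus at least

$$\frac{K^{-k}\,\tau\,e^{-\Phi(x)}}{\prod_{z\ne v}\mu(z)}.\tag{B.3}$$

When (B.1) and (B.3) are multiplied, $\tau$ cancels. A most frequent edge at $z$ has count at least $\mu(z)/\alpha$, so

$$\prod_e\mu(e)\ge\alpha^{-k}e^{2\Phi(x)}\prod_{z:\mu(z)>0}\mu(z).$$

The product of (B.1) and (B.3) is therefore at least $K^{-k}e^{\Phi(x)}$, which proves (15). Q.E.D.

## Appendix C
## Proof of Lemma 6

Use Laplace's estimator separately at each junction state and at the absorbing state. Each such state that is visited contributes regret at most $(\alpha-1)\log(n+1)$. In the corridors, give the symbol $0$ probability $1-1/n$, and divide the remainder equally. At most one nonzero symbol occurs in the corridors, so their total cost is at most $2+\log(\alpha n)$. On any sequence that visits $G$ junctions, the regret of this scheme is at most

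$$K(G+1)\log n.\tag{C.1}$$

It suffices to bound the expectation of $G$ for $\bar C_n$, and its maximum for $\bar R_n$.

Call an arm *high* if its level is at least $J$. Suppose first that no high arm is crossed from end to end in both directions. Contract the subtrees of height $J$, which then become leaves. The crossed high arms form a simple path. This path contains at most two leaves and at most two arms per level, and only $g$ levels can be crossed in $n$ steps.

The walk therefore meets at most two subtrees of height $J$, and at most $3(2g+1)$ high arms. In each arm, it visits an interval of at most $\omega+2$ junctions. Hence

$$G\le2G_J+3(2g+1)(\omega+2).\tag{C.2}$$

If $d_j\ell_j>n$ at all high levels, no high arm can be crossed at all. This proves the assertion for $\bar R_n$.

For $\bar C_n$, fix a source. The successive junctions form a nearest-neighbor Markov chain with killing. Consider a high arm with $d$ links and corridor length $\ell$. Define an auxiliary chain on its junctions by keeping the probabilities of moves within the arm and putting the remaining probability on self-loops.

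If some move has probability zero, crossing in that direction is impossible, and we call that direction *slow*. Otherwise, the auxiliary chain is reversible, with a positive stationary law $\pi$. The Varopoulos–Carne inequality [4] states that, for states $u,u'$ at graph distance $d$ in a reversible chain,

$$P^i(u,u')\le2\sqrt{\pi(u')/\pi(u)}\;e^{-d^2/(2i)}.$$

In this case, the slow direction is the one toward the endpoint with smaller $\pi$, with ties broken arbitrarily.

A crossing completed within $n$ steps uses at most $n/\ell$ moves. From any given arrival at the starting endpoint, the probability of making such a crossing in the slow direction, without leaving the arm, is at most

$$2n\,e^{-d^2\ell/(2n)}\le2n^{-2}.$$

There are at most $n$ starting times, and at most three arms meet at a junction. Except with probability $6/n$, no high arm is crossed in its slow direction, and then (C.2) holds. Since $G\le n+1$ always, the exceptional event contributes at most $9$ to $EG$. Together with (C.1), this proves (20). Q.E.D.

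## References

[1] D. Aldous and J. A. Fill, *Reversible Markov Chains and Random Walks on Graphs*, online monograph, 2002.

[2] A. R. Barron and T. M. Cover, "Minimum complexity density estimation," *IEEE Trans. Inform. Theory*, vol. 37, pp. 1034–1054, 1991.

[3] S. Boucheron, A. Garivier, and E. Gassiat, "Coding on countably infinite alphabets," *IEEE Trans. Inform. Theory*, vol. 55, pp. 358–373, 2009.

[4] T. K. Carne, "A transmutation formula for Markov chains," *Bull. Sci. Math.*, vol. 109, pp. 399–405, 1985.

[5] F. R. K. Chung, R. L. Graham, P. Frankl, and J. B. Shearer, "Some intersection theorems for ordered sets and graphs," *J. Combin. Theory Ser. A*, vol. 43, pp. 23–37, 1986.

[6] I. Csiszár and P. C. Shields, "Redundancy rates for renewal and other processes," *IEEE Trans. Inform. Theory*, vol. 42, pp. 2065–2072, 1996.

[7] L. D. Davisson, "Universal noiseless coding," *IEEE Trans. Inform. Theory*, vol. IT-19, pp. 783–795, 1973.

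[8] M. Drmota and W. Szpankowski, "Precise minimax redundancy and regret," *IEEE Trans. Inform. Theory*, vol. 50, pp. 2686–2707, 2004.

[9] D. Haussler and M. Opper, "Mutual information, metric entropy and cumulative relative entropy risk," *Ann. Statist.*, vol. 25, pp. 2451–2492, 1997.

[10] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed. Cambridge, U.K.: Cambridge Univ. Press, 2013, Sec. 7.8.

[11] R. E. Krichevsky and V. K. Trofimov, "The performance of universal encoding," *IEEE Trans. Inform. Theory*, vol. IT-27, pp. 199–207, 1981.

[12] J. Mourtada, "Universal coding, intrinsic volumes, and metric complexity," arXiv:2303.07279, 2023.

[13] J. Rissanen, "Universal coding, information, prediction, and estimation," *IEEE Trans. Inform. Theory*, vol. IT-30, pp. 629–636, 1984.

[14] Y. M. Shtar'kov, "Universal sequential coding of single messages," *Problems of Inform. Trans.*, vol. 23, pp. 175–186, 1987.

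[15] R. P. Stanley, "A zonotope associated with graphical degree sequences," in *Applied Geometry and Discrete Mathematics*, DIMACS Series, vol. 4. Providence, RI: Amer. Math. Soc., 1991, pp. 555–570.

[16] W. Szpankowski and M. J. Weinberger, "Minimax pointwise redundancy for memoryless models over large alphabets," *IEEE Trans. Inform. Theory*, vol. 58, pp. 4094–4104, 2012.

[17] K. S. Tatwawadi, J. Jiao, and T. Weissman, "Minimax redundancy for Markov chains with large state space," arXiv:1805.01355, 2018.

[18] M. J. Weinberger, N. Merhav, and M. Feder, "Optimal sequential probability assignment for individual sequences," *IEEE Trans. Inform. Theory*, vol. 40, pp. 384–396, 1994.

[19] P. Whittle, "Some distribution and moment formulae for the Markov chain," *J. Roy. Statist. Soc. Ser. B*, vol. 17, pp. 235–242, 1955.
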